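# Minimax Risk Bounds for Multi-Task Learning with Multi-Graph Dependent Data via the Lovász Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $K$ learning tasks, each with $n$ examples and dependency graph $G$. For kernels with exponentially decaying spectrum, the best known excess risk bound, due to Shao and Wu, has order $\chi_f(G)\log(nK)/n$, where $\chi_f$ is the fractional chromatic number. We show that for smooth, strongly convex losses the effective sample size $n/\chi_f(G)$ can be replaced by the Lovász number $\vartheta(G)$, which is never smaller and can be larger by a factor $n^{1-o(1)}$. Weighted empirical risk minimization attains the new rate in expectation. For least squares we prove a lower bound that matches it up to a universal constant, for every graph and every kernel spectrum. Under the original Lipschitz and Bernstein assumptions we also answer two questions left open by Shao and Wu: we show when a factor $1/K$ can be gained, and we remove the constant $5/4$ from their Bennett-type inequality. For Macro-AUC optimization with sparse labels, the confidence term improves by a factor of order up to $K$.

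## 1 Introduction

Fast rates in multi-task learning (MTL) are well understood for independent data. Local Rademacher complexities [1] give bounds that decrease with both the sample size $n$ and the number of tasks $K$ [23, 25]. In ranking and multi-label problems, however, the examples of a task overlap, and their dependence is described by a graph $G$.

For this setting, Wu, Li and Yin [24] proved a slow rate, and Shao and Wu [20] improved it to a fast rate. Both follow Janson [10] in splitting the sample into independent sets, so both count $n$ dependent examples as $n/\chi_f(G)$ independent ones. This count never exceeds the independence number $\alpha(G)$. The guarantees are therefore no better than those obtained by discarding everything outside one largest independent set.

**Q1:** *How many independent examples is a graph-dependent sample worth? Can it be more than $\alpha(G)$?*

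Shao and Wu also leave two problems open. Their bound does not decrease with $K$, and their Bennett-type inequality loses a factor $5/4$ even for independent data.

**Q2:** *Can these two losses be removed?*

**Contributions.** We answer both questions. Table 1 gives a summary.

1. **The minimax rate on every graph.** For smooth, strongly convex losses, $\vartheta(G)$ replaces $n/\chi_f(G)$ (Theorem 2). This is optimal for every graph and spectrum (Theorem 3). For almost all graphs the bound drops from $\Omega(1/\log n)$ to $O(\log n/\sqrt n)$, with the same algorithm. For some graphs, reweighting takes it from $n^{-o(1)}$ to $n^{-1+o(1)}$.
2. **The dependence on $K$, under the assumptions of [20].** We remove a factor $\sqrt K$ from the spectral tail term and a factor of up to $K$ from the confidence term (Corollary 1). For shared hypotheses and independent tasks, the effective sample size is multiplied by $K$. For the class studied in [20], we prove that this is impossible.
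3. **Concentration inequalities and an application.** We give a Bennett-type inequality with the classical constants (Theorem 4) and a sharper Macro-AUC bound (Corollary 2).

**Table 1.** Order of the excess risk at confidence $1-e^{-t}$, for exponentially decaying spectra. The graph $G_0$ describes dependence between tasks. It satisfies $\chi_f(G_0)\le K$, and $\chi_f(G_0)=1$ for independent tasks. Always $\vartheta(\bar G)\le\chi_f(G)$.

| Result | Class and loss | Bound |
|---|---|---|
| [24] | product, Lipschitz | $\sqrt{\chi_f(G)(1+t)/n}$ |
| [20] | product, Assumption 1 | $\frac{\chi_f(G)}{n}(\log(nK)+t)$ |
| Corollary 1 | product, Assumption 1 | $\frac{\chi_f(G)}{n}\big(\log n+\frac{\chi_f(G_0)}{K}t\big)$ |
| Corollary 1 | shared, Assumption 1 | $\frac{\chi_f(G)\chi_f(G_0)}{nK}(\log(nK)+t)$ |
| Theorem 2 | product, Assumption 2 | $\frac{\log n}{n}\big(\vartheta(\bar G)+\frac{\chi_f(G)\chi_f(G_0)}{K}t\big)$ |
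| Theorems 2, 3 | product, Assumption 2, reweighted | $\log(e\vartheta(G))/\vartheta(G)$ in expectation (minimax) |

### 1.1 Related Work

**Concentration inequalities.** Janson's method was extended to suprema in [21, 18] and to several graphs in [24, 20]. The factor $5/4$ goes back to [10]. For plain sums on one graph, the Hölder inequality of Pelekis, Ramon and Wang [17] avoids it, and Theorem 4 uses the same device. Wang, Guo and Ramon [22] use reweighting to go beyond $\chi_f$ when the examples are functions of independent objects in a known hypergraph. That model assumes more than a dependency graph.

**Generalization.** Offset complexities are due to Liang, Rakhlin and Sridharan [14]. Exponential tails for them were proved in [12] for independent data. The proof of Theorem 2 adapts the effective-dimension argument of Caponnetto and De Vito [6]. The properties of $\vartheta$ that we need are due to Lovász [15], and $\vartheta$ has been used to count overlapping patterns in graph mining [5]. Graph-dependent minimax bounds for a different problem, network experiments, appear in [13]. We know of no earlier result identifying $\vartheta$ as the minimax sample size for learning.

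## 2 Preliminaries

**Notations.** We write $[N]=\{1,\dots,N\}$, $\bar G$ for the complement of $G$, and $\varphi(x)=(1+x)\log(1+x)-x$. For a positive trace-class operator $A$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, put $T_d(A)=\sum_{l>d}\lambda_l$. Constants hidden by $\lesssim$ depend only on the parameters $\mu,B,\nu,\beta,\kappa M$ introduced below.

### 2.1 Dependency Graph

**Definition 1 (Dependency graph).** $G$ is a *dependency graph* of $(z_i)$ if every independent set of $G$ indexes mutually independent variables. It is *strong* if any two disjoint vertex sets with no edge between them index independent families.

The first property is the one used in [20], and it follows from the second. Our upper bounds need only the first. The examples in our lower bounds satisfy the second.

**Definition 2 (Weighted fractional chromatic number).** For weights $a_i\ge0$, let $\chi_f(G,a)$ be the minimum of $\sum_j\omega_j$ over independent sets $I_j$ and $\omega_j\ge0$ with $\sum_{j:i\in I_j}\omega_j=a_i$ for all $i$. Thus $\chi_f(G)=\chi_f(G,\mathbf 1)$.

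**Definition 3 (Lovász number [15]).** An *orthonormal representation* of $G$ is a family of unit vectors $u_i$ with $u_i\perp u_j$ for distinct nonadjacent $i,j$. Maximizing over such families and unit vectors $c$, define
$$\frac1{\vartheta(G)}=\max\ \min_i\langle c,u_i\rangle^2,\qquad \bar\vartheta(G,a)=\max\sum_i a_i\langle c,u_i\rangle^2 .$$

By [15], $\bar\vartheta(G,\mathbf 1)=\vartheta(\bar G)$ and $\vartheta(G)\ge\alpha(G)$. By Lemma 1 below, some probability vector $w$ satisfies $\bar\vartheta(G,w)=1/\vartheta(G)$. We call its entries *Lovász weights*. They depend only on $G$.

### 2.2 Problem Setting

We study multi-task learning with multi-graph dependent data (MTL-MGD). Task $k\in[K]$ has a sample $S_k=(z_{ki})_{i\in[m_k]}$, where $z_{ki}=(x_{ki},y_{ki})\sim D_k$, with dependency graph $G_k$. Let $G_0$ be a dependency graph of the blocks $S=(S_1,\dots,S_K)$. The complete graph is always a valid $G_0$, and it gives the setting of [20].

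Fix a probability vector $w_k$ on each $[m_k]$. For $f=(f_1,\dots,f_K)$ and $v=(k,i)$, write $f(z_v)=f_k(z_{ki})$ and
$$P_mf=\frac1K\sum_{k,i}w_{ki}f_k(z_{ki}),\qquad Pf=\mathbb E P_mf .$$
Uniform weights give the empirical risk of [20]. Equality of the marginals within a task is used only to make $P$ independent of the weights.

For $h=(h_1,\dots,h_K)\in\mathcal H$, let $L_h$ be its loss. Let $\hat h$ minimize $P_mL_h$, let $h^*$ minimize $PL_h$, and put $\mathcal E=P(L_{\hat h}-L_{h^*})$. We assume that measurable minimizers exist and that $\mathcal H$ has a countable, pointwise dense subset. Define
$$\gamma_k=\chi_f(G_k,w_k),\quad \gamma=\frac{\chi_f(G_0,(\gamma_k)_k)}K,\qquad \tau_k=\bar\vartheta(G_k,w_k),\quad \tau=\frac{\bar\vartheta(G_0,(\tau_k)_k)}K. \tag{1}$$
Lemma 1 gives $\tau_k\le\gamma_k$ and $\tau\le\gamma$. From Definition 2,
$$\gamma\le\min\Big\{\frac1K\sum_k\gamma_k,\ \frac{\chi_f(G_0)}K\max_k\gamma_k\Big\}. \tag{2}$$
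Uniform weights give $\gamma_k=\chi_f(G_k)/m_k$ and $\tau_k=\vartheta(\bar G_k)/m_k$. Lovász weights give $\tau_k=1/\vartheta(G_k)$.

**Definition 4 (Random cover).** A *random cover* with parameters $(\gamma;\gamma_1,\dots,\gamma_K)$ is a random set $I$ of indices $(k,i)$, independent of $S$, such that:

1. every value of $I$ indexes mutually independent examples;
2. $\mathbb P((k,i)\in I)=w_{ki}/(K\gamma)$;
3. the part $I_k$ of $I$ in task $k$ satisfies $\mathbb P(I_k\ne\emptyset)\le\gamma_k/(K\gamma)$.

Such a cover exists with the parameters in (1). Take optimal families in Definition 2. Draw an independent set $U$ of $G_0$ with probability proportional to its weight, so that $\mathbb P(k\in U)=\gamma_k/(K\gamma)$. For each $k\in U$, draw $I_k$ from $G_k$ in the same way. We use this cover everywhere except in Section 4.

**Kernel classes.** Let $\phi_k:\mathcal X\to\mathbb H$ map into a separable Hilbert space, with $\|\phi_k\|\le\kappa$.

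- The *product class*, which is the class of [20], consists of $h_k=\langle\theta_k,\phi_k\rangle$ with $\|\theta_k\|\le M$ for each $k$. Here $\hat h_k$ is computed from $S_k$ alone.
- The *shared class* consists of $h_k=\langle\theta,\phi_k\rangle$ with a single $\|\theta\|\le M$. It covers multi-task kernels [7].

Put $\Sigma_k=\sum_iw_{ki}\mathbb E[\phi_k(x_{ki})\otimes\phi_k(x_{ki})]$, $\Sigma=\frac1K\sum_k\Sigma_k$, and
$$\Psi(A,s)=\min_{d\in\{0,1,\dots\}}\Big(ds+M\sqrt{s\,T_d(A)}\Big).$$
Then $\Psi(A,s)\le s\operatorname{rank}A$. For exponentially decaying eigenvalues, $\Psi(A,s)=O(s\log(e/s))$.

## 3 Main Results

### 3.1 Risk Bounds for MTL-MGD

We begin with the assumptions of [20].

**Assumption 1 (Lipschitz and Bernstein conditions).** For all $h,h'\in\mathcal H$, we have $|L_h-L_{h'}|\le\mu|h-h'|$ pointwise and $P(h-h^*)^2\le B\,P(L_h-L_{h^*})$.

**Definition 5 (Offset fractional Rademacher complexity).** For a random cover $I$, independent Rademacher signs $\zeta_v$, and $\Delta_h=h-h^*$, let
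$$\mathcal R(a)=\gamma\,\mathbb E_{I,S,\zeta}\sup_{h\in\mathcal H}\sum_{v\in I}\Big(\zeta_v\Delta_h(x_v)-a\,\mathbb E\Delta_h(x_v)^2\Big).$$

**Theorem 1 (The base bound, proof in Appendix B.4).** *Suppose Assumption 1 holds and $\mu|h-h^*|\le b$ for all $h$. For any random cover and any $t>0$, with probability at least $1-e^{-t}$,*
$$\mathcal E\le 6\mu\,\mathcal R\Big(\frac1{12B\mu}\Big)+32\max\{b,2B\mu^2\}\,\gamma t .$$

**Corollary 1 (Kernel classes, proof in Appendix B.5).** *Suppose Assumption 1 holds. For any random cover and any $t>0$, with probability at least $1-e^{-t}$,*
$$\mathcal E\lesssim\frac1K\sum_k\Psi(\Sigma_k,\gamma_k)+\gamma t\quad\text{(product class)},\qquad \mathcal E\lesssim\Psi(\Sigma,\gamma)+\gamma t\quad\text{(shared class)}.$$

**Remark.** In this notation, with uniform weights, Corollary 2 of [20] reads
$$\mathcal E\lesssim\frac1K\sum_k\min_d\Big(d\gamma_k+M\sqrt{K\gamma_kT_d(\Sigma_k)}\Big)+\frac tK\sum_k\gamma_k .$$
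Corollary 1 removes the $K$ under the root with no further assumption. By (2), its confidence term is never larger. For independent tasks with equal $\gamma_k$, that term is $K$ times smaller.

To go beyond fractional covers we use the curvature of the loss.

**Assumption 2 (Curved loss).** The loss is $\ell(h_k(x),y)$. On $[-\kappa M,\kappa M]$, its derivatives in the first argument satisfy $|\ell'|\le\mu$ and $0<\nu\le\ell''\le\beta$.

This holds for the square loss with bounded labels, and for the logistic and exponential losses. It places no condition on the spectrum.

**Theorem 2 (Risk bound with the Lovász number, proof in Appendix B.6).** *Suppose Assumption 2 holds, and let $C_0=\frac{8\beta}\nu\max\{\mu,\mu^2/\nu\}$.*

*(1) The expected excess risk satisfies*
$$\mathbb E\mathcal E\le\frac{C_0}K\sum_k\Psi(\Sigma_k,\tau_k)\quad\text{(product class)},\qquad \mathbb E\mathcal E\le C_0\Psi(\Sigma,\tau)\quad\text{(shared class)}.$$

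*(2) For the product class and any $t>0$, with probability at least $1-e^{-t}$,*
$$\mathcal E\lesssim\frac1K\sum_k\big(\Psi(\Sigma_k,\tau_k)+\tau_k\big)+\frac{\chi_f(G_0)\,t}K\max_k\big(\Psi(\Sigma_k,\gamma_k)+\gamma_k\log(em_k)\big).$$

**Remark.** Let $G_k=G$ have $n$ vertices, and let the spectra decay exponentially.

1. Almost all graphs have $\alpha(G)\le2\log_2n$ and $\vartheta(\bar G)=O(\sqrt n)$ [11]. The bound of [20] is then $\Omega(1/\log n)$. For the same unweighted algorithm, ours is $O(\log n/\sqrt n)$.
2. Feige [8] constructed graphs with $\vartheta(G)\ge\alpha(G)\,n/2^{O(\sqrt{\log n})}$. Any bound based on $n/\chi_f(G)$ or $\alpha(G)$ is then at least $n^{-o(1)}$. With Lovász weights, ours is $n^{-1+o(1)}$.

By Markov's inequality, these gains also hold at every fixed confidence level.

For the lower bound, let $\mathcal X$ be the unit ball of $\ell^2$, and take $\phi_k(x)=x$, $M=1$, $|y|\le1$ and the square loss. Let $\Lambda,\Lambda_1,\dots,\Lambda_K$ be positive operators of trace at most 1. The *minimax risk* $\mathfrak M$ is the infimum, over possibly randomized algorithms with output in the class, of the supremum of $\mathbb E\mathcal E$. The supremum runs over all laws of $S$ with graphs $G_0,\dots,G_K$ that obey the stated spectral constraint.

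**Theorem 3 (The minimax rate, proof in Appendix B.7).**

*(1) Consider the product class, with $T_d(\Sigma_k)\le T_d(\Lambda_k)$ for all $d,k$. For all graphs $G_0,\dots,G_K$,*
$$\frac1{700K}\sum_k\Psi\Big(\Lambda_k,\frac1{\vartheta(G_k)}\Big)\le\mathfrak M\le\frac{64}K\sum_k\Psi\Big(\Lambda_k,\frac1{\vartheta(G_k)}\Big).$$

*(2) Consider the shared class, with $T_d(\Sigma)\le T_d(\Lambda)$ for all $d$. Let $G_1=\dots=G_K=G$ be arbitrary and let $G_0$ be vertex-transitive. With $s=1/(\vartheta(G_0)\vartheta(G))$,*
$$\tfrac1{700}\Psi(\Lambda,s)\le\mathfrak M\le64\,\Psi(\Lambda,s).$$

**Remark.** This answers the question about $K$. For the product class, the expected risk cannot gain a factor $1/K$, even with independent tasks. For the shared class, the effective sample size is $K\vartheta(G)$ with independent tasks. It is only $\vartheta(G)$ when nothing is assumed across tasks.

### 3.2 Proof Techniques: Concentration Inequalities for Multi-Graph Dependent Variables

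The first tool replaces the splitting of the sample by orthogonality in $L^2$.

**Lemma 1 (Variance inequality, proof in Appendix B.1).**

*(1) We have $\max_ia_i\le\bar\vartheta(G,a)\le\chi_f(G,a)$. Some probability vector $w$ satisfies $\bar\vartheta(G,w)=1/\vartheta(G)$.*

*(2) For every square-integrable $\xi=(\xi_1,\dots,\xi_K)$ with values in a separable Hilbert space,*
$$\mathbb E\|(P_m-P)\xi\|^2\le\tau\,P\|\xi\|^2 .$$

Next, let $Z=\sum_{k,j}\omega_{kj}Z_{kj}$, where $\omega_{kj}>0$ and $Z_{kj}$ is a function of $S_k$ with
$$\log\mathbb Ee^{\lambda(Z_{kj}-\mathbb EZ_{kj})}\le v_{kj}(e^\lambda-1-\lambda)\qquad(\lambda\ge0). \tag{3}$$
In [20], the sub-additivity assumptions serve to obtain (3) from Bousquet's theorem [4].

**Theorem 4 (A Bennett-type inequality with the classical constants, proof in Appendix B.2).** *Let $v=\sum_{k,j}\omega_{kj}v_{kj}>0$, $W_k=\sum_j\omega_{kj}$ and $W=\chi_f(G_0,(W_k)_k)$. For every $t>0$,*
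$$\mathbb P(Z\ge\mathbb EZ+t)\le\exp\Big(-\frac vW\varphi\Big(\frac tv\Big)\Big),\qquad \mathbb P\Big(Z\ge\mathbb EZ+\sqrt{2Wvt}+\frac{Wt}3\Big)\le e^{-t}.$$

**Remark.** Theorem 3 of [20] has $\varphi(4t/(5v))$ in place of $\varphi(t/v)$, and $\sum_kW_k\ge W$ in place of $W$. For independent tasks, $W=\max_kW_k$.

The last tool is applied to each set of the cover. It needs neither peeling nor star-shapedness. The idea of moving a penalty together with the Laplace parameter comes from work on infimum convolution [2, 19].

**Lemma 2 (A Talagrand-type inequality with a penalty, proof in Appendix B.3).** *Let $z_1,\dots,z_N$ be independent. Let $f=(f_1,\dots,f_N)$ range over a countable indexed family with $|f_i|\le b$, and let $p$ be a bounded function on the family. For $0<\lambda\le1/(16b)$,*
$$\frac1\lambda\log\mathbb E\exp\Big(\lambda\sup_f\Big\{p(f)-\sum_i\big(f_i(z_i)+4\lambda\mathbb Ef_i(z_i)^2\big)\Big\}\Big)\le\mathbb E\sup_f\Big\{p(f)-\sum_i\big(f_i(z_i)-4\lambda f_i(z_i)^2\big)\Big\}.$$

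## 4 Application to Macro-AUC Optimization

**Problem Setup.** We use the reduction of [24, 20]. There are $n$ independent instances, each with $K$ binary labels. The graphs depend on the labels, so all probabilities and risks in this section are conditional on the label matrix.

Label $k$ has $n_k^+\ge1$ positive and $n_k^-\ge1$ negative instances. Task $k$ consists of all $m_k=n_k^+n_k^-$ positive–negative pairs, weighted uniformly. The feature of a pair is the difference of its two instance features. Let $n_k=\min\{n_k^+,n_k^-\}$. Let $n_{kp}$ equal $n_k^+$ or $n_k^-$ according to the $k$-th label of instance $p$, and put
$$\Gamma=\max_{p\in[n]}\sum_k\frac1{n_{kp}}\ \le\ \sum_k\frac1{n_k}.$$
This is a weighted degree, of the kind used for sums in [22].

**Corollary 2 (Macro-AUC, proof in Appendix B.8).** *Under Assumption 1, with probability at least $1-e^{-t}$,*
$$\mathcal E\lesssim\frac1K\sum_k\Psi\Big(\Sigma_k,\frac1{n_k}\Big)+\frac{\Gamma t}K\quad\text{(product class)},\qquad \mathcal E\lesssim\Psi\Big(\Sigma,\frac\Gamma K\Big)+\frac{\Gamma t}K\quad\text{(shared class)}.$$

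**Remark.** Corollary 3 of [20] has $\sum_k1/n_k$ in place of $\Gamma$, and the extra $\sqrt K$. Suppose each instance has $s\le K/2$ relevant labels and each label has $sn/K$ positives. Their confidence term is then $Kt/(sn)$, while ours is at most $3t/n$. No independence between labels is needed.

## 5 Discussion

**The hypotheses of Theorem 2.** One might hope to replace $\gamma$ by $\tau$ throughout Corollary 1. This fails in two ways.

**Proposition 1 (Limits of the Lovász rate, proof in Appendix B.9).** *Let $K=1$, with uniform weights. For infinitely many $m$ there is a graph on $m$ vertices with $\tau\le m^{-1/4}$ for which the following hold, even as a strong dependency graph.*

*(1) In rank-one least squares, every algorithm has $\mathbb P(\mathcal E\ge1/4)\ge\frac12(m+1)^{-3/2}$ under some law.*

*(2) There is a problem satisfying Assumption 1, with $\mu=3$, $B=\kappa=M=1$ and rank $d=O(\log m)$, in which empirical risk minimization has $\mathbb P(\mathcal E\ge d^{-5}/100)\ge1/2$.*

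By part (1), the confidence term cannot be $O(\tau t)$. By part (2), Assumption 1 cannot replace Assumption 2 in Theorem 2, because there $\Psi(\Sigma,\tau)\le dm^{-1/4}$.

**The position of the supremum.** Definition 5 takes the supremum inside the cover, as in [21]. The complexity in [20] takes it outside. With one sign per example, that is an ordinary Rademacher average, and it does not control dependent data.

To see this, repeat each of $N$ independent uniform points $q$ times, and take the indicators of finite unions of rational intervals. Then $\sup_f(P_mf-Pf)=1$, the Rademacher average is at most $q^{-1/2}$, and $\chi_f/m=1/N$. So Theorem 1 of [20] fails as printed. We use none of the intermediate results of [20]. Its explicit kernel bound is correct, since Corollary 1 implies it.

**Limitations.** Our lower bounds concern algorithms with output in the class. For the shared class, we match them only when the task graph is vertex-transitive. We do not know whether the Lovász rate holds for the hinge loss under Assumption 1.

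## 6 Conclusion

For kernel least squares, a sample with dependency graph $G$ is worth $\vartheta(G)$ independent examples in expected minimax risk. The upper bound extends to all smooth, strongly convex losses. For Lipschitz losses and exponential confidence, random covers improve the earlier bounds and give a factor $1/K$ in the confidence term when the tasks are independent.

## Appendix A: Background Knowledge

**(F1) The Lovász number** [15, Theorems 5, 8, 9]. Let $G$ have $N$ vertices.

- (a) $\vartheta(G)=\max\sum_i\langle c',u_i'\rangle^2$, over orthonormal representations $(u_i')$ of $\bar G$ and unit vectors $c'$.
- (b) If $G$ is vertex-transitive, then $\vartheta(G)\vartheta(\bar G)=N$.
- (c) If $G$ is $q$-regular with least adjacency eigenvalue $-\sigma<0$, then $\vartheta(G)\le N\sigma/(q+\sigma)$.

**(F2) Modified log-Sobolev inequality** [3, Theorem 6.15]. Let $Z$ be a bounded function of independent variables. Let $Z_i'$ be its value after the $i$-th variable is resampled, and let $V_+=\sum_i\mathbb E'(Z-Z_i')_+^2$, where $\mathbb E'$ averages over the resampling. Then $\operatorname{Ent}(e^{sZ})\le s^2\,\mathbb E[V_+e^{sZ}]$ for $s>0$. Here $\operatorname{Ent}Y=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$.

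**(F3) Contraction** [16, Lemma 5]. If $|g_i(h)-g_i(h')|\le|\tilde g_i(h)-\tilde g_i(h')|$ for all $i,h,h'$, then for any function $p$,
$$\mathbb E_\zeta\sup_h\Big\{p(h)+\sum_i\zeta_ig_i(h)\Big\}\le\mathbb E_\zeta\sup_h\Big\{p(h)+\sum_i\zeta_i\tilde g_i(h)\Big\}.$$

**(F4) Spectral tails.** By Ky Fan's principle, $T_d(A)$ is the minimum of $\operatorname{tr}(A(1-\Pi))$ over orthogonal projections $\Pi$ of rank at most $d$. Hence $T_d$ is concave. Also, for $\rho>0$,
$$\mathcal N_A(\rho):=\operatorname{tr}\big(A(A+\rho)^{-1}\big)\le d+T_d(A)/\rho .$$

## Appendix B: Proofs

### B.1 Proof of Lemma 1

(1) Taking $c=u_i$ gives the lower bound. On an independent set the $u_i$ are orthonormal, so Bessel's inequality gives
$$\sum_ia_i\langle c,u_i\rangle^2=\sum_j\omega_j\sum_{i\in I_j}\langle c,u_i\rangle^2\le\sum_j\omega_j .$$

For the weights we use Lovász's tensor argument. Take $(u_i')$ and $c'$ optimal in (F1a), and put $w_i=\langle c',u_i'\rangle^2/\vartheta(G)$. For any orthonormal representation $(u_i)$ of $G$, the vectors $u_i\otimes u_i'$ are orthonormal. Bessel's inequality for $c\otimes c'$ gives $\sum_iw_i\langle c,u_i\rangle^2\le1/\vartheta(G)$. The representation defining $\vartheta(G)$ attains this value.

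(2) Let $\eta_i$ be vectors in a Hilbert space that are orthogonal on non-edges of $G$. Write $\eta_i=\|\eta_i\|u_i$, using a new orthogonal direction whenever $\eta_i=0$. For a unit vector $c$, apply Cauchy–Schwarz to $\sum_ia_i\|\eta_i\|\langle c,u_i\rangle$. Taking the supremum over $c$ gives
$$\Big\|\sum_ia_i\eta_i\Big\|^2\le\bar\vartheta(G,a)\sum_ia_i\|\eta_i\|^2. \tag{4}$$

Independent centered random vectors are orthogonal in $L^2$. Put $Y_k=\sum_iw_{ki}(\xi_k(z_{ki})-\mathbb E\xi_k(z_{ki}))$. By (4) on $G_k$,
$$\mathbb E\|Y_k\|^2\le\tau_k\sum_iw_{ki}\mathbb E\|\xi_k(z_{ki})\|^2 .$$
Now apply (4) on $G_0$, with $a_k=\tau_k$ and $\eta_k=Y_k/\tau_k$:
$$\mathbb E\Big\|\sum_kY_k\Big\|^2\le K\tau\sum_k\frac{\mathbb E\|Y_k\|^2}{\tau_k}\le K^2\tau\,P\|\xi\|^2.\qquad\square$$

### B.2 Proof of Theorem 4

Draw an independent set $U$ of $G_0$ with $\mathbb P(k\in U)=W_k/W$. For each $k\in U$, draw one index $j$ with probability $\omega_{kj}/W_k$. The resulting set $J$ contains $(k,j)$ with probability $\omega_{kj}/W$.

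For fixed $J$, the sum $Y_J=\sum_{(k,j)\in J}(Z_{kj}-\mathbb EZ_{kj})$ has independent terms. Moreover, $(Z-\mathbb EZ)/W=\mathbb E_JY_J$. The generalized Hölder inequality and (3) give
$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)/W}\le\mathbb E_J\log\mathbb E_Se^{\lambda Y_J}\le\frac vW(e^\lambda-1-\lambda).$$
The Chernoff bound with $\lambda=\log(1+t/v)$ proves the first claim. The second follows from the standard estimate $\varphi^{-1}(x)\le\sqrt{2x}+x/3$. $\square$

### B.3 Proof of Lemma 2

By monotone convergence we may assume that the family is finite. For $s\in[0,\lambda]$, put $g_{s,i}=-f_i+4(\lambda-s)f_i^2$ and
$$Z_s=\max_f\Big\{p(f)+\sum_i\big(g_{s,i}(z_i)-4s\,\mathbb Ef_i(z_i)^2\big)\Big\}.$$
Each term of the maximum is affine in $s$, with slope $-4Q(f)$, where $Q(f)=\sum_i(f_i(z_i)^2+\mathbb Ef_i(z_i)^2)$. Let $\hat f$ be a maximizer with least $Q$. Then the right derivative of $Z_s$ is $-4Q(\hat f)$.

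Since $4\lambda b\le1/4$, we have $|g_{s,i}|\le\frac54|f_i|$. Bounding each resampled maximum from below by its term at $\hat f$ gives
$$V_+(Z_s)\le2\cdot\tfrac{25}{16}\,Q(\hat f)\le4Q(\hat f).$$
The function $\Xi(s)=s^{-1}\log\mathbb Ee^{sZ_s}$ is continuous on $(0,\lambda]$. Its right derivative is
$$\frac{s^{-2}\operatorname{Ent}(e^{sZ_s})-4\,\mathbb E[Q(\hat f)e^{sZ_s}]}{\mathbb Ee^{sZ_s}},$$
which is nonpositive by (F2). Hence $\Xi(\lambda)\le\Xi(0+)=\mathbb EZ_0$, which is the claim. $\square$

### B.4 Proof of Theorem 1

Let $f_h=L_h-L_{h^*}$, so that $|f_h|\le\mu|\Delta_h|\le b$. Let $1/\lambda=\max\{16b,32B\mu^2\}$. For a fixed value of $I$, put
$$q_I(h)=\sum_{v\in I}\mathbb E\Delta_h(x_v)^2,\qquad Z_I=\sup_h\Big\{\sum_{v\in I}\big(\mathbb Ef_h(z_v)-f_h(z_v)\big)-\frac{q_I(h)}{2B}\Big\}.$$
Apply Lemma 2 with
$$p(h)=\sum_{v\in I}\big(\mathbb Ef_h(z_v)+4\lambda\mathbb Ef_h(z_v)^2\big)-\frac{q_I(h)}{2B}.$$
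Write $g_h=-f_h+4\lambda f_h^2$, and note that $8\lambda\sum_{v\in I}\mathbb Ef_h(z_v)^2\le q_I(h)/(4B)$. We obtain
$$\begin{aligned}\frac1\lambda\log\mathbb E_Se^{\lambda Z_I}&\le\mathbb E\sup_h\Big\{\sum_{v\in I}\big(g_h(z_v)-\mathbb Eg_h(z_v)\big)-\frac{q_I(h)}{4B}\Big\}\\&\le2\,\mathbb E\sup_h\Big\{\sum_{v\in I}\zeta_vg_h(z_v)-\frac{q_I(h)}{8B}\Big\}\\&\le3\mu\,\mathbb E\sup_h\Big\{\sum_{v\in I}\zeta_v\Delta_h(x_v)-\frac{q_I(h)}{12B\mu}\Big\}=:R_I .\end{aligned}$$
The second line is symmetrization, which is valid because $I$ indexes independent examples. The third is (F3), using
$$|g_h-g_{h'}|\le(1+8\lambda b)|f_h-f_{h'}|\le\tfrac32\mu|\Delta_h-\Delta_{h'}| .$$

By Jensen's inequality, $\mathbb E_S\exp(\lambda\mathbb E_I(Z_I-R_I))\le1$. So with probability at least $1-e^{-t}$, we have $\mathbb E_IZ_I\le\mathbb E_IR_I+t/\lambda$.

Property 2 of the cover gives, for every $h$,
$$Pf_h-P_mf_h-\frac{P\Delta_h^2}{2B}\le\gamma\,\mathbb E_IZ_I .$$
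At $h=\hat h$, the left side is at least $\mathcal E/2$, by $P_mf_{\hat h}\le0$ and Assumption 1. Therefore $\mathcal E\le2\gamma\mathbb E_IR_I+2\gamma t/\lambda$. $\square$

### B.5 Proof of Corollary 1

We may take $b=2\mu\kappa M$. For a fixed index set $J$, let $\xi=\sum_{v\in J}\zeta_v\phi(x_v)$ and $A_J=\mathbb E[\xi\otimes\xi]=\sum_{v\in J}\mathbb E[\phi(x_v)\otimes\phi(x_v)]$. For $\|u\|\le2M$ and $\rho>0$, completing the square gives
$$\langle u,\xi\rangle-a\langle u,A_Ju\rangle\le4a\rho M^2+\frac1{4a}\|(A_J+\rho)^{-1/2}\xi\|^2 .$$
The squared norm has mean $\mathcal N_{A_J}(\rho)$. Using (F4) and optimizing over $\rho$,
$$\mathbb E\sup_{\|u\|\le2M}\{\langle u,\xi\rangle-a\langle u,A_Ju\rangle\}\le\frac d{4a}+2M\sqrt{T_d(A_J)}. \tag{5}$$

For the shared class, take $J=I$. Since $\mathbb E_IA_I=\Sigma/\gamma$, concavity gives
$$\mathcal R(a)\le\frac{d\gamma}{4a}+2M\sqrt{\gamma T_d(\Sigma)} .$$

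For the product class, the supremum splits over tasks, and an empty $I_k$ contributes zero. We have $\mathbb E_IA_{I_k}=\Sigma_k/(K\gamma)$ and $\pi_k:=\mathbb P(I_k\neq\emptyset)\le\gamma_k/(K\gamma)$. By (5), Cauchy–Schwarz and (F4), task $k$ contributes at most
$$\gamma\Big(\frac{d_k\pi_k}{4a}+2M\sqrt{\pi_k\,T_d{}_{\!k}(\mathbb E_IA_{I_k})}\Big)\le\frac1K\Big(\frac{d_k\gamma_k}{4a}+2M\sqrt{\gamma_kT_{d_k}(\Sigma_k)}\Big),$$
where $d_k$ is the truncation level for task $k$. Minimize over the truncation levels and apply Theorem 1. $\square$

### B.6 Proof of Theorem 2

(1) It suffices to treat the shared class, since the product class consists of $K$ single-task problems. Put $u=\hat\theta-\theta^*$, $g=\ell'(h^*(x),y)\phi(x)$ and $\hat\Sigma=P_m(\phi\otimes\phi)$.

Optimality of $\theta^*$ on the ball gives $\langle Pg,u\rangle\ge0$. Let $X=\langle Pg,u\rangle+\frac\nu2\langle u,\Sigma u\rangle$. Taylor's formula gives
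$$X\le\mathcal E\le\frac\beta\nu X,\qquad \langle P_mg,u\rangle+\frac\nu2\langle u,\hat\Sigma u\rangle\le P_m(L_{\hat h}-L_{h^*})\le0. \tag{6}$$
Fix $\rho>0$. Put $A=(\Sigma+\rho)^{-1/2}$ and
$$D=\|(P-P_m)Ag\|+\nu M\,\|(P-P_m)(A\phi\otimes\phi)\|_{\rm HS}.$$
By (6) and $\|u\|\le2M$,
$$X\le\langle(P-P_m)g,u\rangle+\frac\nu2\langle u,(\Sigma-\hat\Sigma)u\rangle\le\|A^{-1}u\|\,D\le\frac\nu4\big(\langle u,\Sigma u\rangle+4\rho M^2\big)+\frac{D^2}\nu .$$
Since $\frac\nu4\langle u,\Sigma u\rangle\le X/2$, this gives $X\le2\nu\rho M^2+2D^2/\nu$.

We have $P\|A\phi\|^2=\mathcal N_\Sigma(\rho)$. Also $\nu\kappa M\le\mu$, because $\ell'$ increases by at least $2\nu\kappa M$ and at most $2\mu$ over $[-\kappa M,\kappa M]$. Apply Lemma 1(2) in $\mathbb H$ and in the space of Hilbert–Schmidt operators. With Minkowski's inequality,
$$\mathbb ED^2\le(\mu+\nu M\kappa)^2\tau\mathcal N_\Sigma(\rho)\le4\mu^2\tau\big(d+T_d(\Sigma)/\rho\big).$$
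Optimizing over $\rho$ gives $\mathbb EX\le8\mu^2d\tau/\nu+8\mu M\sqrt{\tau T_d(\Sigma)}$. Part (1) follows from (6).

(2) Write $\mathcal E=\frac1K\sum_k\mathcal E_k$, where $\mathcal E_k\ge0$ depends only on $S_k$. The first inequality of (6) holds for any $\theta$ in the ball in place of $\hat\theta$. So each task satisfies Assumption 1 with $B=2/\nu$. By Corollary 1 for a single task, there is a constant $C$ with
$$\mathbb P\big(\mathcal E_k>C\Psi(\Sigma_k,\gamma_k)+C\gamma_kt\big)\le e^{-t}\qquad(t>0).$$
Let $R=C\max_k(\Psi(\Sigma_k,\gamma_k)+\gamma_k(2+\log m_k))$. Then $R\ge2C\gamma_k$, and $\mathbb P(\mathcal E_k>R+s)\le e^{-s/(C\gamma_k)}/m_k$ for $s\ge0$. Integrate this tail, and use $\gamma_k\le1$ and $\tau_k\ge1/m_k$:
$$\mathbb E\big[e^{(\mathcal E_k-R)_+/R}-1\big]\le\frac{C\gamma_k}{m_k(R-C\gamma_k)}\le\frac{2C\tau_k}R .$$
For $x\ge0$ we have $e^x\le1+2x+e(e^{(x-1)_+}-1)$. Hence $\log\mathbb Ee^{\mathcal E_k/R}\le\varepsilon_k/R$, where $\varepsilon_k=2\mathbb E\mathcal E_k+6C\tau_k$.

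Draw an independent set $U$ of $G_0$ that contains each $k$ with probability $1/\chi_f(G_0)$. Jensen's inequality and independence give
$$\mathbb E\exp\Big(\frac{\sum_k(\mathcal E_k-\varepsilon_k)}{R\,\chi_f(G_0)}\Big)\le\mathbb E_U\prod_{k\in U}\mathbb Ee^{(\mathcal E_k-\varepsilon_k)/R}\le1 .$$
Markov's inequality and part (1) finish the proof. $\square$

### B.7 Proof of Theorem 3

The upper bounds are Theorem 2(1) with Lovász weights, $\mu=4$ and $\nu=\beta=2$. In part (2), (F1b) gives $\tau=\vartheta(\bar G_0)/(K\vartheta(G))=s$.

For the lower bound, first consider one task with graph $G$. Let $s=1/\vartheta(G)$, and let $(\lambda_l)$ be the eigenvalues of $\Lambda$.

*Step 1: the laws.* Take $(u_i)$ and $c$ optimal in the definition of $\vartheta(G)$. Replace $u_i$ by $p_iu_i+\sqrt{1-p_i^2}\,e_i$, where $p_i=\sqrt s/\langle c,u_i\rangle\in[-1,1]$ and the $e_i$ are new orthonormal directions. This is again an orthonormal representation, and now $\langle c,u_i\rangle=\sqrt s$ for all $i$.

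For a sign sequence $\sigma=(\sigma_l)$, let $g_l\sim N(\sigma_lc/5,\mathrm{Id})$ be independent, and put
$$x_i=\big(\sqrt{\lambda_l}\,\operatorname{sign}\langle u_i,g_l\rangle\big)_{l\ge1},\qquad y_i=1 .$$
Projections of $g_l$ onto orthogonal subspaces are independent, so $G$ is a strong dependency graph. The $x_i$ have a common law with independent coordinates, and $\|x_i\|\le1$. The operator $\Sigma$ has diagonal $(\lambda_l)$, so $T_d(\Sigma)\le T_d(\Lambda)$ by (F4). The mean of $x_i$ is $\bar x=(\delta\sigma_l\sqrt{\lambda_l})_l$, where
$$\delta=\mathbb P\big(|N(0,1)|\le\sqrt s/5\big)\ge\frac{2\sqrt s}5\cdot\frac{e^{-1/50}}{\sqrt{2\pi}},\qquad\text{so}\qquad\delta^2\ge\frac s{41}.$$
With $q_l=(1-\delta^2)\lambda_l$, the risk is $R(\theta)=(1-\langle\theta,\bar x\rangle)^2+\sum_lq_l\theta_l^2$.

*Step 2: the best hypothesis.* By Lagrange duality,
$$F(v):=\max_{\|\theta\|\le1}\Big\{\langle\theta,v\rangle-\sum_lq_l\theta_l^2\Big\}=\inf_{\rho>0}\Big\{\rho+\frac14\sum_l\frac{v_l^2}{q_l+\rho}\Big\}. \tag{7}$$
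The function $F$ is convex, $F(0)=0$, and $F_0:=F(\bar x)$ does not depend on $\sigma$. A maximizer $\theta$ for $v=\bar x$ has $a=\langle\theta,\bar x\rangle\in[0,1]$, so $2a-a^2\ge a$. Hence $1-R(\theta^*)\ge F_0$.

*Step 3: any algorithm.* As in Assouad's method, let the $\sigma_l$ be independent uniform signs. Let $\mathcal G$ be generated by all the $g_l$ and the algorithm's randomness. The output $\hat\theta$ is $\mathcal G$-measurable. We have $\mathbb E[\sigma_l\mid\mathcal G]=\tanh(\langle c,g_l\rangle/5)$, whose second moment is at most $\frac1{25}\cdot\frac{26}{25}<\frac1{16}$. So $v=2\mathbb E[\bar x\mid\mathcal G]$ satisfies $\mathbb Ev_l^2\le\bar x_l^2/4$.

Since $1-R(\hat\theta)\le2\langle\hat\theta,\bar x\rangle-\sum_lq_l\hat\theta_l^2$, conditioning on $\mathcal G$ gives
$$\mathbb E[1-R(\hat\theta)]\le\mathbb EF(v)\le F(\bar x/2)\le F_0/2 .$$
The middle inequality moves the expectation inside the infimum in (7). The last uses convexity. With Step 2, the excess risk averaged over $\sigma$ is at least $F_0/2$.

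*Step 4: the size of $F_0$.* Fix $\rho>0$, and let $d$ be the number of $\lambda_l>\rho$. Then $\sum_l\lambda_l/(q_l+\rho)\ge d/2+T_d(\Lambda)/(2\rho)$. So for $v=\bar x$, the expression under the infimum in (7) is at least
$$\frac{ds}{328}+\rho+\frac{sT_d(\Lambda)}{328\rho}\ge\frac{ds+\sqrt{sT_d(\Lambda)}}{328}\ge\frac{\Psi(\Lambda,s)}{328}.$$
The average excess risk is therefore at least $\Psi(\Lambda,s)/656$.

*Step 5: several tasks.* For part (1), use an independent copy of the construction and of the prior in each task. This is compatible with every $G_0$. For a given task, the other samples act as independent randomness, so the lower bounds add.

For part (2), take representations $(u_k'),c'$ of $G_0$ and $(u_i),c$ of $G$, normalized as in Step 1. Assign $u_k'\otimes u_i$ to example $(k,i)$, and use $c'\otimes c$ in place of $c$. All inner products with $c'\otimes c$ equal $(\vartheta(G_0)\vartheta(G))^{-1/2}$. Nonadjacent tasks lie in orthogonal subspaces, and each task carries an orthonormal representation of $G$. Steps 1–4 now apply unchanged. $\square$

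### B.8 Proof of Corollary 2

We build a random cover. Independently for each $k$, activate label $k$ with probability $1/(4\Gamma n_k)\le1/4$. An active label proposes a uniformly random matching of size $n_k$ between its positives and negatives.

A given pair of task $k$ is proposed with probability $1/(4\Gamma m_k)$. Label $k$ uses instance $p$ with probability $1/(4\Gamma n_{kp})$, and these probabilities sum over $k$ to at most $1/4$.

For a pair $v$ of task $k$, let $c_v$ be the probability that no other label uses either of its instances. This event is independent of the proposal of label $k$, and $c_v\ge1/2$ by the union bound. If $v$ is proposed and this event occurs, put $v$ in $I$ with probability $1/(2c_v)$.

The pairs in $I$ are disjoint, hence independent given the labels. Also $\mathbb P(v\in I)=1/(8\Gamma m_k)$ and $\mathbb P(I_k\ne\emptyset)\le1/(4\Gamma n_k)$. So $I$ is a random cover with $\gamma=8\Gamma/K$ and $\gamma_k=2/n_k$. Apply Corollary 1. $\square$

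### B.9 Proof of Proposition 1

We use the Erdős–Rényi polarity graph. The idea of separating $\vartheta$ from dimension over a finite field is due to Haemers [9].

*The graph.* Let $q=2^r$, and equip $\mathbb F_q^3$ with the standard bilinear form. Note that $\langle u,u\rangle=\langle u,\mathbf 1\rangle^2$. The vertices are fixed representatives of the $m=q^2-1$ projective points $u\ne\mathbf 1$ with $\langle u,\mathbf 1\rangle\ne0$. Two vertices are adjacent in $G$ if they are not orthogonal.

The line $u^\perp$ has $q+1$ points. It contains neither $u$ nor $\mathbf 1$, and it meets $\mathbf 1^\perp$ once. So $\bar G$ is $q$-regular. The orthogonality matrix of the whole plane has row sums $q+1$, and its square is $q\,\mathrm{Id}$ plus the all-ones matrix. Its least eigenvalue is thus at least $-\sqrt q$. By interlacing, the same holds for $\bar G$. Then (F1c) gives $\tau=\vartheta(\bar G)/m\le q^{-1/2}\le m^{-1/4}$.

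Two disjoint nonempty sets with no edge of $G$ between them span orthogonal subspaces, whose dimensions sum to at most 3. So one set is a single point $u$, and the other lies in $u^\perp$, which does not contain $u$. The spans therefore meet only in $0$. Hence, for uniform $\xi\in\mathbb F_q^3$, the family $(\langle u,\xi\rangle)_u$ has $G$ as a strong dependency graph. Let $\epsilon:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character.

(1) Take $\phi\equiv1$ and $M=1$. If $y_u=\epsilon(\langle u,\xi\rangle)$, then $\mathcal E=\hat\theta^2$. If $y_u\equiv1$, then $\mathcal E=(1-\hat\theta)^2$. Under both laws, the all-ones sample has probability at least $q^{-3}=(m+1)^{-3/2}$. On that sample, one of the events $\hat\theta\ge1/2$ and $\hat\theta\le1/2$ has probability at least $1/2$. This proves (1).

(2) Let $d=3r+2$ and $\omega=5d^2$. Let $\xi_0,\dots,\xi_d$ be independent and uniform in $\mathbb F_q^3$. Put
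$$x_u=(\epsilon(\langle u,\xi_l\rangle))_{l\in[d]},\quad y_u=\epsilon(\langle u,\xi_0\rangle),\quad\phi(x)=\frac x{\sqrt d},\quad\ell(a,y)=1+a^2-\frac{y\sin(\omega a)}\omega .$$
The risk is $1+\|\theta\|^2/d$. So $\theta^*=0$, and Assumption 1 holds with $\mu=3$ and $B=1$.

By a union bound over nonzero linear functionals, the $3r+1$ differences $\xi_l-\xi_1$, $2\le l\le d$, span $\mathbb F_q^3$ over $\mathbb F_2$ with probability at least $1/2$. On this event, $\xi_0=\sum_{l\in A}\xi_l$ for some $A\subseteq[d]$ of odd size. Then, for all $u$,
$$y_u=\prod_{l\in A}x_{ul}=\pm\sin\Big(\frac\pi2\sum_{l\in A}x_{ul}\Big),$$
with a sign that depends only on $|A|$.

Let $\theta_0=\pm\frac{\pi\sqrt d}{2\omega}\mathbf 1_A$, with that sign. Then $\|\theta_0\|^2\le1/(2\omega)$, so its empirical risk is at most $1-1/(2\omega)$. Every $\theta$ has empirical risk at least $1-\|\theta\|$. Hence $\|\hat\theta\|\ge1/(2\omega)$, and $\mathcal E\ge1/(4\omega^2d)=d^{-5}/100$. $\square$
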